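# Spectral Density Estimation for Censored Nonnegative Linear Time Series with Arbitrarily Short Follow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

If follow-up ends at a level $\tau$, independent lifetimes reveal nothing about how their distribution continues beyond $\tau$. We show that serial dependence can remove this barrier. Consider a linear time series with a nonnegative filter and i.i.d. nonnegative innovations of finite variance whose support accumulates at zero, observed under independent i.i.d. right censoring. The filter, the innovation law and the censoring law are unknown. The data determine the filter up to a shift, and they determine the innovation law up to the sharp horizon $\tau/a_*$, where $a_*$ is the infimum of the positive coefficients of the filter normalized to sum to one. For an infinite filter, any $\tau>0$ therefore determines the whole law of the series. Suppose further that the filter is causal and invertible with exponential decay and no large gaps in the sizes of its coefficients, and that the innovations have an exponential moment and polynomial mass near zero. Then the spectral density and the mean lifetime can be estimated with mean squared error $n^{-1+o(1)}$. For the spectral density this exponent is optimal even without censoring.

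**Key Words:** Spectral Density; Linear Process; Right Censoring; End of Follow-Up; Identifiability; Exponential Tilting

## 1. Introduction

The spectral density shows how the variance of a stationary time series $X_t$ is distributed over frequencies. With $\gamma_j:=\mathrm{Cov}(X_t,X_{t+j})$, it is

$$g(\lambda):=(2\pi)^{-1}\sum_{j=-\infty}^{\infty}\gamma_j\cos(\lambda j),\qquad \lambda\in[-\pi,\pi].\tag{1}$$

Every $\gamma_j$ depends on the upper tail of the series, which is the part that right censoring hides.

Work on censored time series follows two main approaches. The first reweights the uncensored observations. Cai (1998) studied the Kaplan–Meier estimator for dependent data. Building on the missing-data theory of Efromovich (2014), Wu and Efromovich (2020) proposed a series estimator of $g$ with inverse probability of censoring weights. For Gaussian series they stated a bound of order $\ln(n)/n$ on its mean integrated squared error (MISE). Their moment condition on the weights requires an unbounded censoring variable. The second approach allows a fixed detection limit and extrapolates past it with a Gaussian model; see Zeger and Brookmeyer (1986), Park et al. (2009) and Plevrakis (2021).

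Lifetimes, however, are not Gaussian, and studies end at a finite level $\tau$. Can $g$ be estimated when follow-up is bounded and the distribution is unknown? For independent data it cannot, and Kaplan–Meier integrals converge to truncated moments (Stute and Wang, 1993). In regression, Van Keilegom and Akritas (1999) transferred tail information from lightly censored covariate regions to heavily censored ones. For lifetimes with a small $\tau$ there need be no lightly censored region.

We answer the question for linear processes with nonnegative filters. This class contains the exponential and gamma autoregressions of Gaver and Lewis (1980). Theorem 1 finds how far beyond $\tau$ the innovation law is determined, without assuming smoothness, causality or invertibility. For unbounded lifetimes whose innovations have no isolated atom at their left endpoint, $g$ is identifiable if and only if it is not a trigonometric polynomial, however short the follow-up. Theorem 2 treats infinite causal invertible filters under the decay and tail conditions of Section 2.2. It shows that short follow-up costs at most a factor $n^{o(1)}$ in MISE.

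The closest mathematical precedents that we know are of two kinds. Uniqueness of the filter of a fully observed non-Gaussian linear process was studied by Lii and Rosenblatt (1982) and Cheng (1992), and we borrow from that theory the use of higher cumulants. Determination of a law from half-line restrictions of its convolution powers was studied by Ostrovskii (1985) and Kwaśnicki (2020). Our main tool is exponential tilting, which Davis and Resnick (1991) used for the endpoint behavior of moving averages. Limits of cumulant generating functions of moving averages appear in Burton and Dehling (1990).

Section 2 gives the model and the estimator. Section 3 states the theorems, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Methodology

The hidden series is

$$X_t=\sum_{k\in\mathbb Z}a_k\varepsilon_{t-k},\qquad a_k\ge0,\quad \sum_k a_k=1,\tag{2}$$

where the $\varepsilon_k$ are i.i.d. with distribution function $F$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Thus $\mathbb EX_t=\mu$ and

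$$g(\lambda)=(2\pi)^{-1}\sigma^2|A(\lambda)|^2,\qquad A(\lambda):=\sum_k a_ke^{ik\lambda}.\tag{3}$$

For unbounded lifetimes, the sign condition in (2) is automatic. If a linear process with a summable filter is bounded below but not above, its innovations are unbounded, say above. A negative coefficient would then make the process unbounded below.

We observe $V_t:=\min(X_t,C_t)$ and $\Delta_t:=I(X_t\le C_t)$ for $t=1,\dots,n$. The $C_t$ are i.i.d. and independent of $\{X_t\}$. Put $G(v):=\mathbb P(C_t\ge v)$, and let $\tau:=\sup\{v:G(v)>0\}$ be the end of follow-up. None of $a$, $F$ and $G$ is known.

### 2.1 Exponential tilting

Let $K(\theta):=\ln\mathbb Ee^{-\theta\varepsilon_0}$, which our assumptions make finite for $\theta\ge0$. For a bounded nonnegative sequence $s=(s_t)$, called a tilt, put

$$\theta_k:=\sum_t s_ta_{t-k}.$$

Let $\mathbb P_s$ be the law under which the $\varepsilon_k$ are independent with distributions $e^{-\theta_ku-K(\theta_k)}F(du)$.

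If $s$ has finite support, then $\sum_ts_tX_t=\sum_k\theta_k\varepsilon_k$, and so

$$d\mathbb P_s=\frac{e^{-\sum_ts_tX_t}}{Z(s)}\,d\mathbb P,\qquad \ln Z(s)=\sum_kK(\theta_k).\tag{4}$$

Indeed, $K(0)=0$, $K$ is Lipschitz on bounded intervals, and $\sum\theta_k<\infty$. The partial products of the densities therefore form an $L^2$-bounded martingale. The tilted moments are

$$\mathbb E_sX_t=-\sum_ka_{t-k}K'(\theta_k),\qquad \mathrm{Cov}_s(X_t,X_{t'})=\sum_ka_{t-k}a_{t'-k}K''(\theta_k).\tag{5}$$

Tilting leaves the filter unchanged. When $s_t$ is large it makes $X_t\ge\tau$ exponentially unlikely, so (5) can be estimated from censored data. Yet an innovation that enters through a very small coefficient is hardly tilted at all. This is how (5) carries information about $\sigma^2=K''(0)$.

### 2.2 The estimator

For $B\ge4$, let $\Theta_B$ consist of the pairs $(a,F)$ in (2) with the following properties.

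- **(B1)** $a_k=0$ for $k<0$, and $1/\sum_ka_kz^k=\sum_{k\ge0}b_kz^k$ with $a_k+|b_k|\le Be^{-k/B}$.
- **(B2)** For every $x\in(0,1/B]$, some coefficient $a_m$ lies in $[x^B,x]$.
- **(B3)** $\varepsilon_0\ge0$, $\mathbb Ee^{\varepsilon_0/B}\le B$, and $F(2x)-F(x)\ge x^B$ for $x\in(0,1/B]$.

These classes increase with $B$. They are nonparametric in both $a$ and $F$, and $F$ need not have a density. Set

$$R:=\ln^3n,\qquad \bar R:=\exp(\ln^{1/3}n),\qquad q:=\lceil\ln^{3/4}n\rceil,\qquad J:=\lceil\ln^2n\rceil.\tag{6}$$

Let $\mathcal S_n$ consist of the following tilts, for $1\le m\le J$. Unspecified entries are zero.

- Type I: $s_t=R$ for $t\in[-q,0]\cup[m-q,m]$.
- Type II: $s_t=R$ for $t\in[-q,0]$, and $s_m=R'$ for some $R'\in[R,\bar R]$.

Write $\mathcal M(a,F)$ for the array of all moments (5) with $s\in\mathcal S_n$ and $t,t'\in\operatorname{supp}s$. Let $\|\cdot\|$ be the supremum norm on such arrays. The estimator has three steps.

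1. Compute the product-limit estimator $\hat G(v):=\prod_{u<v}(1-dN(u)/Y(u))$, where
$$N(u):=\#\{t:V_t\le u,\Delta_t=0\},\qquad Y(u):=\#\{t:V_t>u\}+\#\{t:V_t=u,\Delta_t=0\}.$$

2. For $s\in\mathcal S_n$ and $q<l\le n-J$, give the vector $(V_{l+t})_{t\in\operatorname{supp}s}$ the weight
$$W_l(s):=\prod_{t\in\operatorname{supp}s}\frac{\Delta_{l+t}\,I(V_{l+t}\le1/\ln n)\,e^{-s_tV_{l+t}}}{\max(\hat G(V_{l+t}),1/B)}.\tag{7}$$
Let $\hat{\mathcal M}$ be the array of weighted sample means and covariances. An entry is zero if all its weights vanish.

3. From a countable subset of $\Theta_B$ whose arrays are dense, choose $(\hat a,\hat F)$ minimizing $\|\hat{\mathcal M}-\mathcal M(a,F)\|$ to within $1/n$. Let $\hat g$ be its spectral density (3) and $\hat\mu$ its mean.

The factors $\Delta/\hat G$ in (7) are the inverse probability weights used by Wu and Efromovich (2020). The exponential factors remove the need for long follow-up.

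## 3. Identifiability and Asymptotic Upper Bound

We use two monotonicity facts in place of mixing conditions.

The first is Harris' inequality: bounded nonincreasing functions of independent random variables are nonnegatively correlated (Harris, 1960; Esary et al., 1967). It applies under every $\mathbb P_s$.

The second is that the tilted law of $\varepsilon_k$ decreases stochastically in $\theta_k$. Under the quantile coupling, each $X_t$ is thus nonincreasing in every $\theta_k$. Comparing $s$ with the tilt that equals $x\ge0$ at $t$ and vanishes elsewhere gives

$$\mathbb P_s(X_t\ge\tau)\le\frac{e^{-x\tau}}{\mathbb Ee^{-xX_0}}\qquad\text{whenever } xa_{t-k}\le\theta_k\text{ for all }k.\tag{8}$$

The choice $x=s_t$ is always allowed.

Let $u_0$ be the left endpoint of the support of $F$. It is also the left endpoint of the support of $X_0$.

**Assumption 1.** *Model (2) holds. Either $u_0$ is finite and is not an isolated point of the support of $F$, or $u_0=-\infty$ and $K(\theta)=O(\theta^2)$ as $\theta\to\infty$.*

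**Assumption 2.** *$\mathbb P(X_0<\tau)>0$ and $\mathbb P(X_0>\tau)>0$.*

The first case of Assumption 1 describes lifetimes, and the second allows a sub-Gaussian left tail. Assumption 2 says that follow-up is nontrivial but insufficient. Put $a_*:=\inf\{a_k:a_k>0\}$ and define the horizon

$$T:=u_0+\frac{\tau-u_0}{a_*}.\tag{9}$$

Here $T=\tau$ if $a_*=1$, which is the independent case. We set $T=\infty$ if $a_*=0$, or if $u_0=-\infty$ and $a_*<1$.

**Theorem 1.** *Let $(a,F,G)$ satisfy Assumptions 1 and 2. Let $(\tilde a,\tilde F)$ satisfy Assumption 1, let $\tilde G$ be arbitrary, and suppose that the two triples give the same law of the sequence $\{V_t,\Delta_t\}$. Then:*

*(i) $|\tilde A|=|A|$. If $u_0$ is finite, $\tilde a$ is a shift of $a$.*

*(ii) $\tilde F=F$ on $(-\infty,T)$.*

*The horizon is sharp: if $T<\infty$, redistributing the mass of $F$ within $(T,\infty)$ does not change the law of $\{V_t,\Delta_t\}$.*

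**Corollary 1.** *Let Assumptions 1 and 2 hold, and consider identifiability among the alternatives of Theorem 1.*

*(a) If $u_0$ is finite and $X_0$ is unbounded above, then $g$ is identifiable if and only if it is not a trigonometric polynomial. In that case the entire law of $\{X_t\}$ is identifiable.*

*(b) If $u_0=-\infty$, then $g$ is identifiable if and only if it is not constant.*

Write $MISE(\hat g,g):=\mathbb E\int_{-\pi}^{\pi}(\hat g-g)^2d\lambda$.

**Theorem 2.** *For each $B\ge4$ there is $n_B$ such that, for all $n\ge n_B$, all $(a,F)\in\Theta_B$ and all $G$ with $G(1/B)\ge1/B$,*

$$MISE(\hat g,g)+\mathbb E(\hat\mu-\mu)^2\le n^{-1}\exp\{(\ln n)^{4/5}\}=n^{-1+o(1)}.\tag{10}$$

*No estimator has maximal MISE of order $o(1/n)$ over $\Theta_B$, even from uncensored data.*

Every censoring law with $\mathbb P(C_t>0)>0$ meets the condition on $G$ for large $B$. This includes a constant $C_t=\tau$ for any $\tau>0$. Condition (B2) cannot simply be dropped, since the class would then contain finite filters for which $g$ is not identifiable.

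## 4. Examples

**First-order autoregression.** Let $a_k=(1-\phi)\phi^k$ for $k\ge0$, with $0<\phi<1$ and $u_0=0$. A large innovation starts a run of censored values. Its effect shrinks geometrically and eventually fits below $\tau$, where it is observed with noise added. Theorem 1 says that these shrunken copies determine the whole tail.

**ARMA series.** Every causal invertible ARMA filter that is nonnegative and infinite satisfies (B1) and (B2) for large $B$. For (B2), note that the coefficients eventually obey a linear recursion of some order $p$ that can be run backward. The maximum of $p$ consecutive coefficients therefore tends to zero and loses at most a bounded factor per step. The ARMA(1,1) filters simulated by Wu and Efromovich (2020) are of this kind. With gamma innovations, Theorem 2 applies to them. With Gaussian innovations, Corollary 1(b) identifies $g$ below any detection limit without using normality.

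**Finite moving averages.** Let $X_t=(2\varepsilon_t+\varepsilon_{t-1})/3$ with exponential innovations. Then $F$ is identified on $[0,3\tau)$ and no further. The normalized density $g/\gamma_0$ is identified, but $\gamma_0$ is not.

**An isolated atom.** Let $\varepsilon_t\in\{0,1\}$ and $X_t=w\varepsilon_t+(1-w)\varepsilon_{t-1}$, with $0<\tau<1/2$. All $w\in(\tau,1-\tau)$ give the same data. So the condition on $u_0$ in Assumption 1 cannot be omitted.

Both theorems rely on the linear model holding exactly, and neither covers filters of mixed sign. Theorem 2 does not cover Gaussian innovations. The tuning (6) serves the asymptotic proof, and we make no claim about moderate sample sizes or about the optimality of the subpolynomial factor in (10).

## 5. Proofs

A tilde marks quantities that belong to a second model.

### 5.1 Proof of Theorem 1

For $u<\tau$, the hazard of the censoring variable is

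$$\frac{\mathbb P(V_0\in du,\Delta_0=0)}{\mathbb P(V_0>u)+\mathbb P(V_0=u,\Delta_0=0)},$$

and the denominator is positive by Assumption 2. Hence $\tilde G=G$ on $(-\infty,\tau)$. For a finite set $S$, divide $\mathbb P(V_t\in dx_t,\Delta_t=1,\ t\in S)$ by $\prod_{t\in S}G(x_t)$. This gives

$$\text{the two laws of }(X_t)_{t\in S}\text{ agree on }(-\infty,\tau)^S.\tag{11}$$

In particular $\tilde u_0=u_0$. For a tilt $s$ of period $M$, put $\Lambda(s):=\sum_{k=1}^MK(\theta_k)$.

**Lemma 1.** *If (11) holds for all finite $S$ and $\mathbb P(X_0<\tau)>0$, then*

$$\tilde\Lambda(s)\ge\Lambda(s)+\sum_{1\le t\le M:\ s_t>0}\ln\mathbb P_s(X_t<\tau).\tag{12}$$

*The same holds with the two models interchanged.*

*Proof.* Let $s^N$ be the restriction of $s$ to $[1,NM]$, let $S$ be its support, and let $\theta^N$ be the corresponding sequence $\theta$. By (11), (4) and Harris' inequality,

$$\tilde Z(s^N)\ge\mathbb E\big[e^{-\sum_ts^N_tX_t};\ X_t<\tau\text{ for all }t\in S\big]\ge Z(s^N)\prod_{t\in S}\mathbb P_{s^N}(X_t<\tau).\tag{13}$$

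We have

$$\sum_k\big|\theta^N_k-\theta_kI(1\le k\le NM)\big|\le2\max_ts_t\sum_ja_j\min(|j|,NM)=o(N).$$

Since $K$ is Lipschitz on bounded intervals, $N^{-1}\ln Z(s^N)\to\Lambda(s)$. Likewise $N^{-1}\ln\tilde Z(s^N)\to\tilde\Lambda(s)$.

By monotonicity, each factor of the product in (13) is at least $\mathbb P(X_0<\tau)>0$. If $[t-m,t+m]\subset[1,NM]$, the factor is also at least the probability of $X_t<\tau$ under the restriction of $s$ to $[t-m,t+m]$. That probability depends only on $m$ and on $t$ modulo $M$.

As $m\to\infty$, the coupled versions of $X_t$ decrease almost surely to the version under $\mathbb P_s$. So this probability increases to $\mathbb P_s(X_t<\tau)$. Take logarithms in (13), divide by $N$, and let first $N$ and then $m$ tend to infinity. ∎

**Lemma 2.** *Let $\nu$ be a finite signed measure on $\mathbb R$ with $\int e^{-xu}|\nu|(du)\le ce^{cx^2}$ for $x\ge0$. If $\int e^{-xu}\nu(du)=O(e^{-\kappa x})$ as $x\to\infty$, then $\nu$ vanishes on $(-\infty,\kappa)$.*

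*Proof.* After a translation, $\kappa=0$. The function $f(z):=\int e^{-zu}\nu(du)$ is analytic for $\operatorname{Re}z>0$ and continuous up to the boundary. For a suitable $c$, we have $|f|\le c$ on the positive axis and $|f(x+iy)|\le ce^{cx^2}$.

Fix $\eta>0$. In the first quadrant, $f(z)e^{i\eta z^2}$ is bounded by $c$ on the real axis and wherever $2\eta y\ge cx$. The remaining sector has opening less than $\pi/2$, and the function has order at most two. The Phragmén–Lindelöf principle gives the same bound there. Letting $\eta\to0$ and using conjugate symmetry, we get $|f|\le c$ on the half-plane.

Let $\varphi$ be smooth with compact support in $(-\infty,-\delta)$, where $\delta>0$. Then $\Phi(z):=\int e^{zu}\varphi(u)du$ is $O(e^{-\delta\operatorname{Re}z}|z|^{-2})$. By Fourier inversion,

$$\int\varphi\,d\nu=(2\pi)^{-1}\int f(x+iy)\Phi(x+iy)\,dy$$

for every $x>0$. The right side tends to zero as $x\to\infty$. ∎

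We now prove the theorem in five steps.

**Step 1: an approximate identity.** Let $0<\delta<\tau-u_0$. Then $\mathbb Ee^{-xX_0}\ge e^{-x(\tau-\delta)}\mathbb P(X_0\le\tau-\delta)$, and the last probability is positive. So (8) gives $\mathbb P_s(X_t\ge\tau)=O(e^{-\delta s_t})$ in both models. By Lemma 1, for each fixed period $M$,

$$\Lambda(s)-\tilde\Lambda(s)=O(e^{-\delta s_*})\qquad\text{as } s_*:=\min\{s_t:s_t>0\}\to\infty.\tag{14}$$

Taking $M=1$ gives

$$D(x):=K(x)-\tilde K(x)=O(e^{-\delta x}).\tag{15}$$

**Step 2: the filter.** We first check that $K^{(j)}(x)=O(x^j)$ for each $j$. Up to sign, $K^{(j)}(x)$ is the $j$th cumulant of the innovation tilted by $x$, so it suffices to bound the $j$th absolute moment. The moments of the positive part are finite at $x=1$ and decrease in $x$. The tilted probability of $\varepsilon_0<-y$ is at most $e^{K(2x)-K(x)-xy}\le e^{cx^2-xy}$ for $x\ge1$. This proves the bound.

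Let $h$ have period $M$, with $|h_t|\le1$. Put $h^a_k:=\sum_th_ta_{t-k}$ and $p_j:=\sum_{k=1}^M(h^a_k)^j$. Apply (14) and (15) to the tilt $s_t=x+yh_t$. Uniformly in $|y|\le1$,

$$\sum_{k=1}^M\big[K(x+yh^a_k)-K(x+yh^{\tilde a}_k)\big]=O(e^{-\delta x}).$$

Clearly $p_1=\tilde p_1$. Suppose that $j\ge2$ is the first index with $p_j\ne\tilde p_j$. By Taylor's formula, the left side equals

$$K^{(j)}(x)(p_j-\tilde p_j)y^j/j!+O(x^{j+1}|y|^{j+1}).$$

Taking $y=e^{-\delta x/(j+1)}$ shows that $K^{(j)}(x)=O(e^{-\eta x})$ for some $\eta>0$. Integrating $j$ times, we find that $K$ is a polynomial of degree less than $j$ plus $O(e^{-\eta x})$.

This polynomial is affine if $j=2$. It is also affine if $u_0$ is finite, because then $K(x)=O(x)$. In either case there are $u\in\mathbb R$ and $w>0$ with

$$\mathbb Ee^{-x(\varepsilon_0-u)}=w+O(e^{-\eta x}).$$

Hence $F$ has no mass below $u$, an atom at $u$, and no mass in $(u,u+\eta)$. This contradicts Assumption 1.

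So $p_2=\tilde p_2$ always. For $h_t=\cos(2\pi lt/M)$ with $0<l<M/2$, we have $p_2=M|A(2\pi l/M)|^2/2$. Continuity and symmetry give $|\tilde A|=|A|$.

Now let $u_0$ be finite. Then $p_j=\tilde p_j$ for all $j$, so the multisets $\{h^a_k\}_{k=1}^M$ and $\{h^{\tilde a}_k\}_{k=1}^M$ coincide. The product of linear forms $\prod_{k=1}^M(h^{\tilde a}_0-h^a_k)$ thus vanishes on $[-1,1]^M$, and one of its factors is identically zero.

Write $a^{[M]}_t:=\sum_ja_{t+jM}$. We have shown that $\tilde a^{[M]}_t=a^{[M]}_{t-k_M}$ for all $t$, for some $|k_M|\le M/2$. Fix $t_0$ with $\tilde a_{t_0}>0$. Then

$$\tilde a_{t_0}\le a^{[M]}_{t_0-k_M}\le\sum_{|i|\ge|k_M|-|t_0|}a_i,$$

so $k_M$ is bounded. Letting $M\to\infty$ along a subsequence on which $k_M$ is constant shows that $\tilde a$ is a shift of $a$. This proves (i).

**Step 3: the horizon for finite $u_0$.** We may assume that $\tilde a=a$ and, after a translation, that $u_0=0$. Let

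$$\kappa:=\sup\{\kappa':D(x)=O(e^{-\kappa'x})\}.$$

By (15), $\kappa\ge\tau>0$. Apply (14) to the tilt that equals $x$ on $M\mathbb Z$ and vanishes elsewhere:

$$\sum_{k=1}^MD\big(xa^{[M]}_k\big)=O(e^{-\delta x})\qquad\text{for every }\delta<\tau.\tag{16}$$

Let $w_M$ be the smallest positive value of $a^{[M]}$. Let $w'_M$ be the next larger value, or $\infty$ if there is none.

Suppose that $\kappa<\tau/w_M$. In (16), keep on the left only the terms with $a^{[M]}_k=w_M$. As $D(0)=0$, we get $D(xw_M)=O(e^{-\delta x})$ for every $\delta<\min(\tau,\kappa w'_M)$. Then

$$\kappa\ge\min(\tau/w_M,\ \kappa w'_M/w_M)>\kappa,$$

a contradiction. So $\kappa\ge\tau/w_M$ for all $M$.

For a finite filter, $w_M=a_*$ when $M$ is large. For an infinite filter, the number of positive terms in $\sum_{k=1}^Ma^{[M]}_k=1$ tends to infinity, so $w_M\to0=a_*$. In both cases $\kappa\ge T$. Since $K,\tilde K\le0$, we have $|e^K-e^{\tilde K}|\le|D|$. Lemma 2 now gives (ii).

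**Step 4: the horizon for $u_0=-\infty$.** By (i), $\sum\tilde a_k^2=\sum a_k^2$. If this sum equals one, both series are i.i.d., and (11) gives (ii). Otherwise both filters have at least two positive coefficients.

Let $a_i$ be the largest coefficient, and put $X':=X_0-a_i\varepsilon_{-i}$. This variable is unbounded below. For the constant tilt $s\equiv x$ we have $\theta_k=x$, so (8) applies with $x/a_i$ in place of $x$. Together with (12) it gives

$$e^{K(x)}-e^{\tilde K(x)}\le e^{K(x)}\,\mathbb P_s(X_0\ge\tau)\le\frac{e^{-x\tau/a_i}}{\mathbb Ee^{-xX'/a_i}}=O(e^{-\kappa x})$$

for every $\kappa$. The same bound holds with the models interchanged. By Lemma 2, $\tilde F=F$.

**Step 5: sharpness.** The claim is immediate if $a_*=1$. Otherwise $T<\infty$ means that $u_0$ is finite and $a_*>0$. Let $\tilde F=F$ on $(-\infty,T]$. Couple the innovations so that $\varepsilon_k=\tilde\varepsilon_k$ unless both exceed $T$, and use the same filter and censoring variables.

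If $X_t\ne\tilde X_t$, some innovation with a positive coefficient exceeds $T$ in both series. Then both $X_t$ and $\tilde X_t$ exceed $u_0+a_*(T-u_0)=\tau\ge C_t$. So the observations coincide. ∎

*Proof of Corollary 1.* Since $\gamma_j=\sigma^2\sum_ka_ka_{k+j}$ has nonnegative terms, $g$ is a trigonometric polynomial exactly when the filter is finite. It is constant exactly when $a_*=1$. In the cases claimed identifiable, $T=\infty$ and Theorem 1 applies. In the other cases $T<\infty$ and $F(T)<1$. Moving the mass of $(T,\infty)$ to the right then makes $\sigma^2$ arbitrarily large without changing the law of the data. ∎

### 5.2 Proof of Theorem 2

Below, $c$ denotes finite positive constants depending only on $B$, and $n$ is large in terms of $B$. Put $v:=K''$, the variance of the tilted innovation. Condition (B3) has three consequences.

**(a)** The functions $|K'|$, $v$ and $|v'|$ are at most $c$ on $[0,\infty)$, because tilting decreases the moments of $\varepsilon_0\ge0$. For some $\rho=\rho(B)\in(0,1)$, $v$ is analytic and bounded by $c$ on $|z|\le\rho$, because $|\mathbb Ee^{-z\varepsilon_0}-1|\le1/2$ on a fixed disc.

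**(b)** We have $v(\theta)\ge R^{-c}$ for $0\le\theta\le R$. Indeed,

$$v(\theta)\ge\tfrac12\iint(u-u')^2e^{-\theta(u+u')}F(du)F(du'),$$

and it suffices to integrate over $(1/R,2/R]\times(4/R,8/R]$.

**(c)** We have $-K(\theta)\le c\ln(1+\theta)$. For $\theta\le B$ this follows from Jensen's inequality. For $\theta>B$ it follows from $e^{K(\theta)}\ge e^{-2}\theta^{-B}$. By (B1), therefore, $-\ln\mathbb Ee^{-xX_0}\le c\ln^2x$ for $x\ge2$.

The key step is that the tilted moments determine $g$ and $\mu$ in an almost Lipschitz way.

**Lemma 3.** *For two models in $\Theta_B$, put $\zeta:=\|\mathcal M-\tilde{\mathcal M}\|+1/n$. Then*

$$\sup_\lambda|g(\lambda)-\tilde g(\lambda)|+|\mu-\tilde\mu|\le\bar R^3\zeta.$$

*Proof.* Put

$$\alpha:=\|a-\tilde a\|_1,\qquad H(U):=\sup_{0\le u\le U}|v(u)-\tilde v(u)|,\qquad\omega:=e^{-q/(2B)}.$$

By (6), any fixed power of $R$ is $o(\bar R)$, and any fixed power of $\bar R$ is $o(1/\omega)$. For every tilt, $\theta_k\le\max_ts_t$ and $|\theta_k-\tilde\theta_k|\le\alpha\max_ts_t$. We bound $\alpha$ in terms of $H$, then $H$ in terms of $\alpha$, and then combine the two bounds.

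*The filter.* Let $\iota$ be the unit sequence for convolution, and let $b^q$ be $b$ restricted to $[0,q]$. Define

$$r:=b^q*a-\iota,\qquad\tilde r:=\tilde b^q*\tilde a-\iota,\qquad d:=b^q*(\tilde a-a),\qquad d':=\tilde b^q*(\tilde a-a).$$

By (B1), $\|r\|_1,\|\tilde r\|_1\le\omega$ and $\|d\|_1,\|d'\|_1\le c\alpha$.

Take the type I tilt with lag $m$, and consider the tilted covariance of

$$\sum_{i=0}^qb_iX_{m-i}\qquad\text{and}\qquad\sum_{i=0}^q\tilde b_iX_{-i}.$$

Its values in the two models differ by at most $c\zeta$. By (5), causality and $m\ge1$, these values are

$$\sum_{k\ge0}r_{m+k}(\iota+\tilde r-d')_k\,v(\theta_{-k})\qquad\text{and}\qquad\sum_{k\ge0}(r+d)_{m+k}(\iota+\tilde r)_k\,\tilde v(\tilde\theta_{-k}).$$

The second minus the first equals

$$d_m\tilde v(\tilde\theta_0)+\sum_kd_{m+k}\tilde r_k\tilde v(\tilde\theta_{-k})+\sum_kr_{m+k}d'_kv(\theta_{-k})+\sum_kr_{m+k}(\iota+\tilde r)_k\big[\tilde v(\tilde\theta_{-k})-v(\theta_{-k})\big].$$

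By (a), the three sums are at most $c\omega(R\alpha+H(R))$ in absolute value. By (b),

$$|d_m|\le R^c\big(\zeta+\omega\alpha+\omega H(R)\big),\qquad1\le m\le J.$$

By (B1), $\sum_{m>J}|d_m|\le1/n$. Also $\sum_{m\ge0}d_m=0$, because both filters sum to one, and this bounds $d_0$. Finally, $a*d=(\iota+r)*(\tilde a-a)$ gives $\alpha\le\|d\|_1+\omega\alpha$. Absorbing the terms in $\omega\alpha$, we obtain

$$\alpha\le R^c\big(\zeta+\omega H(R)\big).\tag{17}$$

*The tilted variance.* Take a type II tilt with parameters $m$ and $R'$. Let $\beta$ be the convolution of $(a_{m+k})_{k\ge0}$ with $b$. Then $|\beta_i|\le B^2(i+1)e^{-i/B}$. In the first model,

$$X_m-\sum_{i=0}^q\beta_iX_{-i}=\sum_{k=0}^{m-1}a_k\varepsilon_{m-k}+\sum_{k\ge0}r'_k\varepsilon_{-k},\qquad\|r'\|_1\le\sum_{i>q}|\beta_i|\le\omega.$$

In the second model, the innovation coefficients of the same linear combination differ from these by at most $c\alpha$ in $\ell^1$. By causality, $\theta_{m-k}=R'a_k$ for $0\le k<m$. Comparing the two tilted variances and using (a) gives

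$$\Big|\sum_{k=0}^{m-1}a_k^2\,(v-\tilde v)(R'a_k)\Big|\le c\big(\zeta+\bar R\alpha+\omega H(R')\big).$$

This is trivially true for $m=0$ as well. Differencing in $m$ gives, for $0\le m<J$ and $R\le R'\le\bar R$,

$$a_m^2\,|(v-\tilde v)(R'a_m)|\le c\big(\zeta+\bar R\alpha+\omega H(R')\big).\tag{18}$$

Put $Q:=R^{2B}$. By (B2), there is $m$ with $1/Q\le a_m\le R^{-2}$. By (B1), $m\le c\ln R<J$.

Let $R\le U\le\bar R/Q$. For $u\in[1/R,U]$, the value $R'=u/a_m$ lies in $[R,QU]$. So (18) yields

$$\sup_{1/R\le u\le U}|v(u)-\tilde v(u)|\le R^c\big(\zeta+\bar R\alpha+\omega H(QU)\big).\tag{19}$$

*Extension to zero.* Let $P$ be the Taylor polynomial of $v-\tilde v$ at zero, of degree $L=\lceil2\ln n\rceil$. By (a), it approximates $v-\tilde v$ to within $c/n$ on $[0,\rho/2]$. Markov's inequality for polynomials gives $\max|P'|\le4L^2\rho^{-1}\max|P|$ on that interval. Since $4L^2/(\rho R)\le1/2$,

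$$\max_{[0,\rho/2]}|P|\le2\max_{[1/R,\rho/2]}|P|.$$

Thus (19) holds with $H(U)$ on the left, for a larger $c$.

*Iteration.* Substituting (17), we get

$$H(U)\le\bar R^2\zeta+e^{-q/(3B)}H(QU),\qquad R\le U\le\bar R/Q.$$

Start from $U=R$ and iterate $\ell:=\lceil3B\ln(n)/q\rceil$ times. This is allowed, because

$$\ln(RQ^\ell)=O(\ln^{1/4}n\,\ln\ln n)=o(\ln\bar R).$$

Since $H\le c$, the result is $H(R)\le2\bar R^2\zeta+c/n\le3\bar R^2\zeta$. Then (17) gives $\alpha\le\bar R\zeta$.

As $v(0)=\sigma^2$, formula (3) shows that $\sup|g-\tilde g|\le c(\alpha+H(R))$. For the mean, (5) gives

$$\mu=\mathbb E_sX_0+\sum_ka_{-k}\int_0^{\theta_k}v(u)\,du.$$

Using any type I tilt, we get $|\mu-\tilde\mu|\le\zeta+cR(\alpha+H(R))$. The lemma follows. ∎

**Lemma 4.** *Under the conditions of Theorem 2,*

$$\mathbb E\min\big(1,\|\hat{\mathcal M}-\mathcal M(a,F)\|\big)^2\le n^{-1}\exp\{cq(\ln\ln n)^2\}.$$

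*Proof.* We first show that

$$\mathbb E\sup_{u\le1/\ln n}|\hat G(u)-G(u)|^2\le c/n.\tag{20}$$

Note that $Y(u)=\sum_tI(C_t\ge u,X_t>u)$ and $X_t\ge a_0\varepsilon_t\ge\varepsilon_t/B$. So for $u\le1/\ln n$, $Y(u)$ is at least the binomial count $\#\{t:C_t\ge1/B,\ \varepsilon_t>1/B\}$, whose success probability is at least $B^{-B-1}$. Hence $Y(1/\ln n)\ge n/c$ outside an event of probability at most $c/n$.

Let $H^C$ be the cumulative hazard of the censoring variable. Given $\{X_t\}$, the process $N^0:=N-\int Y\,dH^C$ is a martingale with predictable variation at most $\int Y\,dH^C$. While $Y>0$, the Duhamel identity (Gill, 1980) reads

$$\frac{\hat G(u+)}{G(u+)}-1=-\int_{(-\infty,u]}\frac{\hat G(w)}{G(w+)}\frac{dN^0(w)}{Y(w)}.$$

In our range $G\ge1/B$ and $H^C\le B$. Restrict the integrand to $\{Y\ge n/c\}$ and apply Doob's inequality. This gives (20).

Now fix $s\in\mathcal S_n$. Its support has at most $2q+2$ points. For a monomial $P$ of degree at most three in these coordinates, let

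$$\xi_s(P):=\frac1{n-q-J}\sum_lW_l(s)P(V_{l+\cdot})-\mathbb Ef(X),\qquad f(x):=P(x)e^{-\sum_ts_tx_t}.$$

We bound $\xi_s(P)$ in four steps.

1. Replace the denominators in (7) by $G$. By (20), the mean squared change is at most $e^{cq}/n$.

2. Given $\{X_t\}$, the summands are now $(q+J)$-dependent and bounded by $B^{2q+2}$. The conditional variance of their average is at most $e^{cq}/n$.

3. The conditional mean of the $l$th summand is $f(X_{l+\cdot})$ times the indicator that all its coordinates are at most $1/\ln n$. Dropping the indicator changes it by at most $e^{-R/(2\ln n)}\le1/n$.

4. The function $f$ is $c\bar R$-Lipschitz in each coordinate on the nonnegative orthant. Hence $\sum_lf(X_{l+\cdot})$ is $L_k$-Lipschitz in $\varepsilon_k$, with $\max_kL_k\le cq\bar R$ and $\sum_kL_k\le cq\bar Rn$. By the Efron–Stein inequality, its variance is at most $\sigma^2\sum_kL_k^2\le cq^2\bar R^2n$.

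Thus $\mathbb E\xi_s(P)^2\le e^{cq}/n$. For type II tilts, $\partial\xi_s(P)/\partial R'=-\xi_s(x_mP)$. Integrating this identity bounds the supremum over $R'\in[R,\bar R]$ at the cost of a factor $c\bar R^2$ in mean square.

Let $\xi$ be the supremum of $|\xi_s(P)|$ over $s\in\mathcal S_n$ and monomials of degree at most two. There are $O(Jq^2)$ choices of type, lag and monomial, so $\mathbb E\xi^2\le e^{cq}/n$.

By Harris' inequality and (c),

$$Z(s)\ge\prod_t\mathbb Ee^{-s_tX_0}\ge\exp\{-c(q\ln^2R+\ln^2\bar R)\}\ge z_n:=\exp\{-cq(\ln\ln n)^2\}.$$

The tilted moments of orders one and two are bounded by $c$, and they are ratios with denominator $Z(s)$. So $\|\hat{\mathcal M}-\mathcal M\|\le c\xi/z_n$ when $\xi\le z_n/2$. In every case $\min(1,\|\hat{\mathcal M}-\mathcal M\|)\le c\xi/z_n$, which proves the lemma. ∎

**Upper bound.** By Step 3 of the estimator,

$$\|\mathcal M(\hat a,\hat F)-\mathcal M(a,F)\|\le2\|\hat{\mathcal M}-\mathcal M(a,F)\|+1/n.$$

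Spectral densities and means are uniformly bounded over $\Theta_B$. By Lemmas 3 and 4, the left side of (10) is therefore at most $c\bar R^6n^{-1}\exp\{cq(\ln\ln n)^2\}$. By (6), this is below $n^{-1}\exp\{(\ln n)^{4/5}\}$ for large $n$.

**Lower bound.** Take $a_k=2^{-k-1}$ for $k\ge0$, and exponential innovations with mean $1$ or $1+n^{-1/2}$. For large $n$, both models lie in $\Theta_4\subset\Theta_B$. Their spectral densities differ by order $n^{-1/2}$ in $L^2$.

The sample $X_1,\dots,X_n$ is a function of the independent variables $X_0,\varepsilon_1,\dots,\varepsilon_n$. The variable $X_0$ has a density and is only rescaled, so its two laws are at total variation distance $o(1)$. The Kullback–Leibler divergence for the $n$ innovations tends to $1/2$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2+o(1)$. Le Cam's two-point bound gives a maximal MISE of at least $1/(cn)$. ∎
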